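\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dR}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{\bf The Depth of the Steklov Trajectory for Multivariate Quartic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trajectory method of Burachik and Kaya convexifies a quartic polynomial $f$ by Steklov averaging and follows a local minimizer while the averaging window shrinks to a point. The end point need not be a global minimizer. We ask what fraction of the available decrease $f(0)-\min f$ it achieves. For the polynomials $\sum_{i=1}^n a_ix_i^4+x^TBx+d^Tx$ with $a_i>0$, we show that the worst-case fraction is $\exp(-\Theta(\min\{n,\sqrt{\log\kappa}\}))$, where $\kappa=\sum_ia_i/\min_ia_i$. It is thus exponentially small for unrestricted $a_i$, and it is $\exp(-\Theta(\sqrt{\log n}))$ for equal $a_i$. The guarantee holds for every convex, positive definite leading form, and also for trajectories restarted at singular points. In the matching examples the Hessian is positive definite along the entire trajectory. We also show that a single sign test at the end raises the worst-case fraction to exactly $1/28$ in every dimension $n\ge2$.
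\end{abstract}

\section{Introduction}

Global minimization of a {\em multivariate quartic polynomial} (MQP) is an NP-hard problem with uses in signal processing and sensor network localization \cite{LZ,QWY}. A much studied family consists of the {\em diagonal} MQPs
\begin{equation}\label{diag}
f(x)=\sum_{i=1}^n a_ix_i^4+x^TBx+d^Tx\,,\qquad a_1,\dots,a_n>0\,.
\end{equation}
These are normal polynomials in the sense of \cite{QWY}. With equal $a_i$, they are also the energy functions of coherent Ising machines \cite{YMG}.

In \cite{ABK}, Ar{\i}kan, Burachik and Kaya average a univariate function over a window wide enough to make it convex, and then follow the minimizer by an ODE as the window shrinks. They prove that this finds a global minimizer of a univariate quartic. In \cite{BK}, Burachik and Kaya extend the method to MQPs. They exhibit polynomials \eqref{diag} for which the ODE breaks down, or leads to a nonglobal minimizer. In their experiments, however, the output is typically a global minimizer or appears to be a ``deep'' local one.

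In \cite{MF}, Mobahi and Fisher bound the final value of Gaussian continuation in terms of a complexity measure of the objective. In \cite{HLS}, Hazan, Levy and Shalev-Shwartz prove global convergence under assumptions that tie the global minimizers at successive scales to each other. The paper \cite{YMG} studies annealing of \eqref{diag} for random $B$, and \cite{CZ} gives conditions for global optimality that cover \eqref{diag}. We know of no earlier approximation ratio, and no limit on such a ratio, for the multivariate trajectory method.

Approximation ratios are known for convex relaxations. When $d=0$, minimizing \eqref{diag} amounts to the $L_4$ Grothendieck problem. Its threshold for polynomial-time approximation is $\sqrt3$ \cite{KNS,GRSW}, which corresponds to the value $\frac13\min f$. Guarantees valid at all local optima have been obtained for rank-constrained semidefinite programs \cite{Mon}.

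In the present paper, we ask how deep the end point $x^*$ of the trajectory has to be. The trajectory comes from the origin, where $f=0$, so we measure depth by $f(x^*)/\min f$. With $\kappa=\sum_ia_i/\min_ia_i$, the worst-case depth turns out to be
\[
\exp\Big(-\Theta\big(\min\{n,\sqrt{\log\kappa}\}\big)\Big);
\]
see Theorems~\ref{guarantee} and \ref{shallow} and Corollary~\ref{law}. For $a_i\in[1,2]$, the range used in the random experiments of \cite{BK}, it tends to zero, but more slowly than every power of $1/n$. All of this loss beyond a constant factor is due to a wrong overall sign: the better of $x^*$ and $-x^*$ has depth at least $1/28$, and this constant is sharp (Theorem~\ref{sign}).

The guarantee rests on an identity between two points of the trajectory. If $x^*$ is shallow, then points of very different sizes make obtuse angles with each other, and there is room for only a few such points. The matching examples resemble a row of dominoes of increasing size. Each group of variables moves the next, larger one along an almost flat valley, while $f$ hardly decreases.

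Section~\ref{sec:paths} sets up the notation. Section~\ref{sec:guar} proves the guarantee and analyses the sign test. Section~\ref{sec:ex} constructs the examples, and Section~\ref{sec:con} concludes.

\section{Steklov Paths and Their Depth}\label{sec:paths}

We write $|\cdot|$ for the Euclidean norm. Throughout, we consider MQPs
\begin{equation}\label{depr}
f(x)=Q(x)+x^TBx+d^Tx\,,\qquad f_*:=\min f<0\,,
\end{equation}
where $B$ is symmetric and $Q$ is a convex, positive definite quartic form. The {\em Steklov function} $\mu_f(x,t)$ is the mean of $f$ over the cube $x+[-t,t]^n$. By \cite[Theorem~1]{BK}, it differs from $f+\frac{t^2}{6}\Delta f$ by a constant multiple of $t^4$. Up to a function of $t$ alone, it therefore equals
\[
F_s:=f+sP\,,\qquad\text{where } P:=\tfrac1{12}\Delta Q\ \text{ and }\ s:=2t^2 .
\]
Convexity gives $\Delta Q(x)\ge x^T\nabla^2Q(x)x/|x|^2=12Q(x)/|x|^2$ for $x\ne0$. Hence the quadratic form $P$ is positive definite, and $F_s$ is strongly convex for large $s$. We put
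\[
\kappa(Q):=\max_{x\ne0}\frac{P(x)^2}{Q(x)}\Big/\min_{x\neq0}\frac{P(x)^2}{Q(x)}\,.
\]
For \eqref{diag} one has $P=\sum_ia_ix_i^2$ and $\kappa(Q)=\sum_ia_i/\min_ia_i$. This is at least $n$, with equality exactly when the $a_i$ are equal.

\begin{definition}
A {\em Steklov path} of $f$ is a map $x:[0,\infty)\to\dR^n$, continuously differentiable outside a finite set, such that
\begin{itemize}
\item[(i)] $\nabla F_s(x(s))=0$ for all $s$, and $\nabla^2f(x(0))\succeq0$;
\item[(ii)] $E(s):=F_s(x(s))$ is nondecreasing in $s$.
\end{itemize}
Its {\em end point} is $x^*:=x(0)$. The path, and also $f$, is called {\em regular} if $x$ is continuous and $\nabla^2F_s(x(s))\succ0$ for all $s\ge0$. The {\em depth} of a point $x$ is $D(x):=f(x)/f_*$.
\end{definition}

\begin{remark}\label{rem:path}
Wherever $x$ is differentiable, (i) gives $E'(s)=P(x(s))\ge0$. By the implicit function theorem, every continuous path of nondegenerate local minimizers of $F_s$, $s\ge0$, is therefore a regular path. There is at most one such path, and it is the trajectory computed by \cite[Algorithm~1]{BK}. The definition also covers runs in which, finitely many times, the current point is replaced by a local minimizer of $F_s$ of no greater value and the integration is resumed.

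For large $s$ the point $x(s)$ minimizes $F_s$ globally, so $E(s)\le F_s(0)=0$. Thus every Steklov path satisfies
\begin{equation}\label{energy}
f(x^*)\le E(s)\le0\qquad\text{and}\qquad\int_0^\infty P(x(s))\,ds\le-f(x^*)\,.
\end{equation}
\end{remark}

\begin{remark}
Local minimality alone does not give positive depth: $x^4-5x^2+6x$ has a strict local minimum of value $2$ at $x=1$. Also, cubic terms cannot be allowed in \eqref{depr}. For $f(x)=|x|^4+3(x_1^3-3x_1x_2^2)+|x|^2$ on $\dR^2$ we have $\Delta f=16|x|^2+4$, so the trajectory stays at the origin, although $f(-1,0)=-1$.
\end{remark}

\begin{remark}\label{rem:ops}
We will use three operations on diagonal MQPs.

(a) {\em Rescaling.} Let $f(y)$ be diagonal with leading form $\sum_i\alpha_iy_i^4$, and let $\Pi(y)=\sum_i\beta_iy_i^2$ with all $\beta_i>0$. In the variables $x_i=\sqrt{\alpha_i/\beta_i}\,y_i$, the coefficients are $a_i=\beta_i^2/\alpha_i$, and $f+s\Pi$ becomes $F_s$.

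(b) {\em Padding.} Add $x_{n+1}^4+x_{n+1}^2$ to $f$. A regular path extends by $x_{n+1}=0$.

(c) {\em Splitting.} Let $a_i=a'+a''$ with $a',a''>0$. Replace $a_ix_i^4$ by $a'x'^4+a''x''^4+(x'-x'')^2$, and replace $x_i$ by $(a'x'+a''x'')/a_i$ in the other terms. A regular path lifts to a path of critical points by $x'=x''=x_i$. The Hessian remains positive definite, because $a'\xi'^2+a''\xi''^2\ge(a'\xi'+a''\xi'')^2/a_i$ and the term $(x'-x'')^2$ controls the new direction. By convexity of the fourth power, $f_*$ is unchanged.

Thus (b) and (c) preserve regularity and the depths of $x^*$ and $-x^*$.
\end{remark}

\section{A Guarantee for the Trajectory Method}\label{sec:guar}

Let $Q[\cdot,\cdot,\cdot,\cdot]$ and $P[\cdot,\cdot]$ be the symmetric multilinear forms of $Q$ and $P$. The function $\|x\|:=Q(x)^{1/4}$ is a norm. Its derivative at $h\ne0$ in the direction $y$ is $Q[h,h,h,y]/\|h\|^3$, so that
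\begin{equation}\label{holder}
|Q[h,h,h,y]|\le\|h\|^3\|y\|\,.
\end{equation}

\begin{lemma}\label{second}
If $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$, then
\[
3f(x)+f(-x)=-4Q(x)\qquad\text{and}\qquad f_*\ge f(x)-27Q(x)\,.
\]
\end{lemma}
\begin{proof}
The first claim follows from the identity $3f(x)+f(-x)=2x^T\nabla f(x)-4Q(x)$. For the second, Taylor's formula and \eqref{holder} give
\[
f(x+h)-f(x)\ge4Q[h,h,h,x]+Q(h)\ge\|h\|^4-4\|x\|\,\|h\|^3\ge-27\|x\|^4 .\qedhere
\]
\end{proof}

The next identity compares critical points at two different window sizes. Its special case $n=1$, $r=s$ occurs in the proof of \cite[Lemma~3]{ABK}.

\begin{lemma}[Two-Point Identity]\label{two}
Put $T(x,y):=Q[x-y,x-y,x-y,x+y]$. If $\nabla F_s(x)=0$ and $\nabla F_r(y)=0$, then
\begin{equation}\label{identity}
T(x,y)=F_r(y)-F_s(x)-(r-s)P[x,y]\,.
\end{equation}
Moreover, $T(x,y)\ge(\|x\|-3\|y\|)^4$ whenever $\|x\|\ge3\|y\|$.
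\end{lemma}
\begin{proof}
The matrix $B$ cancels from $y^T\nabla F_s(x)-x^T\nabla F_r(y)=0$, leaving
\[
4Q[x,x,x,y]-4Q[x,y,y,y]-2(r-s)P[x,y]=d^Tx-d^Ty\,.
\]
From $x^T\nabla F_s(x)=0$ we get $d^Tx=2F_s(x)+2Q(x)$, and likewise $d^Ty=2F_r(y)+2Q(y)$. Since $T(x,y)=Q(x)-2Q[x,x,x,y]+2Q[x,y,y,y]-Q(y)$, substitution gives \eqref{identity}.

With $h=x-y$, \eqref{holder} yields $T(x,y)=Q(h)+2Q[h,h,h,y]\ge\|h\|^3(\|h\|-2\|y\|)$. Now use $\|h\|\ge\|x\|-\|y\|$.
\end{proof}

\begin{theorem}[Depth Guarantee]\label{guarantee}
Let $f$ be as in \eqref{depr}, and put $m:=\min\{n,\sqrt{\log_2\kappa(Q)}\}$. The end point of every Steklov path of $f$ satisfies
\[
D(x^*)\ge2^{-37-16m}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{second} and \eqref{energy}, it suffices to prove $Q(x^*)\le2^{32+16m}|f(x^*)|$. Multiplying $f$ by a positive constant changes neither its paths nor $\kappa(Q)$. So it is enough to assume $f(x^*)\ge-1$ and to deduce $\|x^*\|\le16^{m+2}$.

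{\em Step 1: sampling the path.} By \eqref{energy}, for each integer $i$ there is $s_i\in(2^{-i-1},2^{-i})$ with $P(x(s_i))\le2^{i+1}$. Thus
\begin{equation}\label{good}
s_i\,P(x(s_i))\le2\,.
\end{equation}
For $r>s\ge0$, $x=x(s)$ and $y=x(r)$, \eqref{energy} and \eqref{identity} give
\begin{equation}\label{Tbound}
T(x,y)\le1-(r-s)P[x,y]\le1+r\sqrt{P(x)P(y)}\,.
\end{equation}
By \eqref{good}, the right-hand side is at most $5$ when $(r,s)=(s_i,s_{i+1})$. The same holds when $(r,s)=(s_i,0)$ and $i$ is large. Also $x(s_i)\to0$ as $i\to-\infty$. Hence there is a finite list
\[
x(s_{i_0}),\ x(s_{i_0+1}),\ \dots,\ x(s_{i_1}),\ x^*
\]
whose first entry has norm less than $1$ and in which, by Lemma~\ref{two}, an entry $x$ and its predecessor $y$ satisfy $\|x\|\le3\|y\|+2$.

We may assume $16^J\le\|x^*\|<16^{J+1}$ for an integer $J\ge1$. For $1\le j\le J$, let $y_j$ be the first entry of norm at least $16^j$. Then $\|y_j\|\le4\cdot16^j$, so $y_1,\dots,y_J$ are distinct and occur in this order. Lemma~\ref{two} gives
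\begin{equation}\label{Tlarge}
T(y_j,y_i)\ge(16^j-12\cdot16^{j-1})^4=2^{16j-8}>1\qquad(i<j).
\end{equation}

{\em Step 2: the bound in terms of $n$.} By \eqref{Tlarge} and the first inequality in \eqref{Tbound}, $P[y_i,y_j]<0$ for all $i\ne j$. It is classical that an $n$-dimensional Euclidean space contains at most $n+1$ vectors with pairwise negative inner products. Hence $J\le n+1$.

{\em Step 3: the bound in terms of $\kappa$.} For $2\le j\le J$, the point $y_{j-1}$ is not the last entry, so \eqref{good} applies to it. From \eqref{Tbound} and \eqref{Tlarge},
\[
2^{16j-8}\le1+2\sqrt{P(y_j)/P(y_{j-1})}\,.
\]
The square root is thus at least $2^{16j-10}$, whereas $\|y_j\|/\|y_{j-1}\|\le2^6$. So $P^2/Q$ grows by a factor of at least $2^{64(j-1)}$ from $y_{j-1}$ to $y_j$. Multiplying over $j$ gives $\kappa(Q)\ge2^{32J(J-1)}$.

Together, Steps 2 and 3 yield $J\le m+1$, as required.
\end{proof}

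\subsection{An algorithm with a sign test}

Since $f(-x)=f(x)-2d^Tx$, one inner product decides which of $x$ and $-x$ is better.

\begin{algorithm}\label{algo}\
\begin{description}
\item[Step 1] Compute the end point $x^*$ of a Steklov path of $f$.
\item[Step 2] Report $-x^*$ if $d^Tx^*>0$, and $x^*$ otherwise.
\end{description}
\end{algorithm}

The reported point need not be stationary. A local descent from it can only increase the depth.

\begin{theorem}[Sign Test]\label{sign}
For every $f$ as in \eqref{depr}, the output of Algorithm~\ref{algo} has depth at least $1/28$. For each $n\ge2$ this constant is best possible, even among regular diagonal MQPs.
\end{theorem}
\begin{proof}
Let $\hat f:=\min\{f(x^*),f(-x^*)\}$. Lemma~\ref{second} gives $\hat f\le-Q(x^*)$, and then $f_*\ge\hat f-27Q(x^*)\ge28\hat f$.

For sharpness, padding reduces us to $n=2$. Fix $0<\epsilon<1$ and let
\[
g(u,w):=u^4-2u^2+\epsilon(u^2-2u)+8w(u-1)+4w^2 .
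\]
Minimizing $g+s(u^2+Mw^2)$ over $w$ leaves $u^4+(s-2)u^2+b(u-1)^2-\epsilon$, where $b=\epsilon-16/(4+Ms)\ge\epsilon-4$. Half of its derivative is
\[
2u^3+(s-2+b)u-b\,.
\]
This cubic is convex for $u>0$, so it has at most one positive root of positive slope. It has one if $b>0$. For $s=0$ and any $b\in[\epsilon-4,0]$, the point $u=1$ is such a root. By compactness, a root of this kind persists for all these $b$ and all $s\le s_0$, for some $s_0>0$. Choose $M$ so large that $b>0$ for $s\ge s_0$. The root then exists for all $s\ge0$. It gives a continuous path of nondegenerate local minimizers ending at $(1,0)$.

Now add $\alpha w^4$ to $g$, with $\alpha>0$ small. The path persists on any given bounded interval of $s$ by the implicit function theorem, and for large $s$ by strong convexity. Its end point is still $(1,0)$. By Remark~\ref{rem:ops}(a), we obtain a regular diagonal MQP. Its values at the points corresponding to $(1,0)$, $(-1,0)$ and $(-2,3)$ are $-1-\epsilon$, $-1+3\epsilon$ and $-28+8\epsilon+81\alpha$. Let $\alpha$ and $\epsilon$ tend to zero.
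\end{proof}

The bound $1/28$ used only Lemma~\ref{second}. It therefore remains valid if Step~1 is finished by any method that finds a local minimizer of $f$.

\begin{example}
Among the four six-variable problems from \cite{QWY} tested in \cite{BK}, the trajectory misses the best known minimizer only for Problem Q64. The data printed in \cite{BK} give $d^Tx^*\approx0.608>0$. Step~2 therefore lowers the value from $-60.61$ to $-61.83$. The point $-x^*$ lies in the same orthant as the best known minimizer, whose value is $-70.88$.
\end{example}

\section{Polynomials with Shallow End Points}\label{sec:ex}

We now show that the order of the exponent in Theorem~\ref{guarantee} cannot be improved. We first build a chain polynomial, then move its links one at a time, and finally realize this motion as the trajectory of a diagonal MQP. The letter $C$ denotes absolute constants, which may change from line to line.

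\subsection{A chain polynomial}

Put $\hat z:=(4,3)$ and $\bar z:=(9,3)$. For $u\in\dR$ and $z=(p,q)\in\dR^2$, define
\begin{align*}
\zeta(u,z)&:=|z-u\hat z|^2+13u^2-38\,,\\
h(u,z)&:=\zeta(u,z)^2-38^2(u^2-1)^2+\tfrac{208}{3}\,p\,(u^3-3u+2)\,,\\
\Phi_{\sigma,\tau}(u,z)&:=h(u,z)+(\sigma+\tau)|z|^2-2\sigma\bar z^Tz\,.
\end{align*}
The quartic $h$ has no terms of degree three, and $h(u,0)=0$ for all $u$. Both $h$ and $\nabla h$ vanish on the circle $u=1$, $|z-\hat z|=5$, which joins $z=0$ to $z=\bar z$. This circle is the flat valley.

Let $\Lambda:=11/10$, and let $\varepsilon>0$ be a small absolute constant, to be fixed in Lemma~\ref{stage}. Our variables are $z_0=u_0\in\dR$ and $z_j=(p_j,q_j)\in\dR^2$ for $j\ge1$. We abbreviate $u_j:=p_j/9$ for $j\ge1$, and set
\[
G_k(z_0,\dots,z_k):=1250(u_0^4-4u_0)+\sum_{j=1}^k\Lambda^j\,\Phi_{\varepsilon^j,0}(u_{j-1},z_j)\,.
\]
Setting $z_{k+1}=\dots=z_N=0$ in $G_N$ gives $G_k$. The point $\bar y_k:=(1,\bar z,\dots,\bar z)$ is critical for each summand of $G_k$, and
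\[
G_N(\bar y_N)=-3750-90\sum_{j=1}^N(\Lambda\varepsilon)^j,\qquad
G_N(-\bar y_N)=6250-\sum_{j=1}^N\Lambda^j(2496-270\varepsilon^j)\,.
\]
For small $\varepsilon$ and all $N\ge4$, it follows that
\begin{equation}\label{values}
G_N(\bar y_N)\ge-3751\,,\qquad G_N(-\bar y_N)\le-2496\Lambda^N-1\,.
\end{equation}

\begin{lemma}\label{powers}
The leading form of $G_N$ is a sum of $7N+1$ fourth powers of real linear forms, whose coefficients are at most $C^N$ in absolute value.
\end{lemma}
\begin{proof}
Let $\ell_0=q-3u$, $\ell_1=p-5u$, $\ell_2=p+9u$ and $\psi=p^2-8pu+29u^2$. Comparing coefficients shows that $\psi=\frac{13}{14}\ell_1^2+\frac1{14}\ell_2^2$ and
\[
\psi^2+\tfrac{208}{3}pu^3=\tfrac{169}{210}\ell_1^4+\tfrac1{378}\ell_2^4+\tfrac{26}{135}p^4+\tfrac{962}{3}u^4 .
\]
The leading form of $h$ is $(\ell_0^2+\psi)^2-1444u^4+\frac{208}3pu^3$, and so it equals
\[
\Big[\tfrac12\ell_0^4+\tfrac{13}{7}\ell_0^2\ell_1^2+\tfrac{169}{210}\ell_1^4\Big]
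+\Big[\tfrac12\ell_0^4+\tfrac17\ell_0^2\ell_2^2+\tfrac1{378}\ell_2^4\Big]
+\tfrac{6318}{5}\big(\tfrac p9\big)^4-\tfrac{3370}{3}u^4 .
\]
With $\vartheta=\sqrt{a/3}$ we have
\[
\tfrac12\ell_0^4+a\ell_0^2\ell^2+b\ell^4=\tfrac14(\ell_0+\vartheta\ell)^4+\tfrac14(\ell_0-\vartheta\ell)^4+\big(b-\tfrac{a^2}{18}\big)\ell^4 .
\]
Both brackets satisfy $b>a^2/18$, so each is a sum of three fourth powers. The remaining terms in the leading form of $G_N$ are multiples of $u_0^4,\dots,u_N^4$. Their total coefficients are positive because $\frac{3370}{3}\Lambda<1250<\frac{6318}{5}$.
\end{proof}

\subsection{Moving one link}

It is essential in the next lemma that $\varepsilon$ does not depend on $k$. This is what will give $\log\kappa=O(N^2)$.

\begin{lemma}\label{stage}
For every sufficiently small $\varepsilon>0$ the following holds for all $k\ge0$. There is a continuous map $\gamma_k:[0,\infty]\to[-11,11]^{2k+1}$ such that
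\begin{itemize}
\item[(i)] $\gamma_k(0)=\bar y_k$ and $\gamma_k(\infty)=(\bar y_{k-1},0)$, the latter meaning $0$ if $k=0$;
\item[(ii)] for finite $\tau$, the point $\gamma_k(\tau)$ is critical for $G_k+\tau|z_k|^2$, and the Hessian there is at least $(\varepsilon^k/6)I$.
\end{itemize}
\end{lemma}
\begin{proof}
For $k=0$, take the root $u\in(0,1]$ of $5000u^3+2\tau u=5000$. The second derivative there is at least $5000/u$.

Let $k\ge1$. After reparametrizing, we may work with $G_k+\Lambda^k\tau|z_k|^2$. Put $K:=10^4$. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $j$, $k$, $\tau$ and the points considered.

Let $H$ be half the second derivative of $\Phi_{\sigma,\tau}$ in the direction $(\xi,\nu)$, where $\nu=(\nu',\nu'')$. Let $\dot\zeta$ be the derivative of $\zeta$ in that direction, and put $\lambda:=2\zeta+\sigma+\tau$. Then
\[
H=\dot\zeta^2+\lambda|\nu|^2+\big(208pu-1444(6u^2-2)+76\zeta\big)\xi^2+\big(208(u^2-1)\nu'-4\zeta\,\hat z^T\nu\big)\xi\,.
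\]
Write $\omega:=|\zeta|+|u-1|$. If $|z|\le11$, $|u-1|\le1$ and $\lambda>0$, Young's inequality gives
\begin{equation}\label{H}
H\ge\dot\zeta^2+\tfrac\lambda2|\nu|^2+\big(208p-5776-C\omega-C\omega^2/\lambda\big)\xi^2 .
\end{equation}

{\em Step 1: the moving link.} Let $\sigma=\varepsilon^k$, $\delta=\sigma+\tau$ and $|u-1|\le2K\sigma$. As a function of $v=z-u\hat z$, and up to a constant, $\Phi_{\sigma,\tau}$ equals
\[
(|v|^2+13u^2-38)^2+\delta|v|^2-2g^Tv\,,\qquad g:=\sigma\bar z-\delta u\hat z-\tfrac{104}{3}(u^3-3u+2)(1,0)\,.
\]
The distance from $\hat z$ to the line $\dR\bar z$ is $15/\sqrt{90}>3/2$, so $|g|\ge\delta$ for small $\varepsilon$. A global minimizer $v$ must be a positive multiple of $g$, and it satisfies $\lambda v=g$. Thus $|v|$ is the unique positive root of $2r^3+(26u^2-76+\delta)r=|g|$, and this root is simple. Consequently $\Phi_{\sigma,\tau}(u,\cdot)$ has a unique global minimizer $z=Z_\tau(u)$. This point and the minimum value $W_\tau(u)$ are smooth in $(u,\tau)$.

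From $W_\tau(u)\le\Phi_{\sigma,\tau}(u,0)=0$ we get, at $z=Z_\tau(u)$,
\begin{equation}\label{compare}
\zeta^2+\delta|z|^2\le o(1)(1+|z|)\,.
\end{equation}
As $\zeta$ grows quadratically in $z$, it follows that $\zeta=o(1)$ and $|v|=5+o(1)$. In particular $|z|\le11$ and $p\ge-1-o(1)$. Next, $\lambda=|g|/|v|\ge\delta/6$. Hence $2|\zeta|=|\lambda-\delta|\le7\lambda$ and $|u-1|\le12K\lambda$, so $\omega^2/\lambda=o(1)$. Now \eqref{H} gives
\begin{equation}\label{new}
H\ge-6000\,\xi^2+\tfrac1{12}\varepsilon^k|\nu|^2\qquad\text{at }(u,Z_\tau(u)).
\end{equation}

At $u=1$, the inequality $W_\tau(1)\le0$ gives $\delta|z|\le2\sigma|\bar z|$. Stationarity reads $2\zeta v=\sigma\bar z-\delta z$, so $|\zeta|\le4\sigma$. Since $W_\tau'(1)=2\zeta\,(26-2\hat z^Tv)$, we obtain
\begin{equation}\label{force}
|W'_\tau(1)|\le700\,\varepsilon^k .
\end{equation}
For $\tau=0$ we have $Z_0(1)=\bar z$ and $W_0'(1)=0$. As $\tau\to\infty$, \eqref{compare} shows that $Z_\tau(u)\to0$ uniformly in $u$. Since $\zeta(1,0)=0$, also $W_\tau'(1)\to0$.

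{\em Step 2: the links that have already moved.} For a direction $Y=(\xi_0,\nu_1,\dots,\nu_{k-1})$, put $\xi_j:=\nu_j'/9$ for $j\geq1$, and
\[
|Y|_k^2:=\sum_{j=0}^{k-1}\Lambda^{j-k}\xi_j^2+\sum_{j=1}^{k-1}\Lambda^{j-k}\varepsilon^j|\nu_j|^2 .
\]
Let $\Omega$ be the ellipsoid $\{y:|y-\bar y_{k-1}|_k\le K\varepsilon^k\}$. On $\Omega$,
\[
|u_j-1|\le K\varepsilon^j(\sqrt\Lambda\,\varepsilon)^{k-j}\quad(0\le j<k),\qquad
|z_j-\bar z|^2\le K^2\varepsilon^j(\Lambda\varepsilon^2)^{k-j}\quad(1\le j<k).
\]
In particular $|u_{k-1}-1|\le2K\varepsilon^k$, so Step~1 applies with $u=u_{k-1}$. Also, for $1\le j<k$,
\[
|u_{j-1}-1|+|u_j-1|+|z_j-\bar z|^2=o(1)\,\varepsilon^j .
\]
The quadratic polynomial $\zeta(u_{j-1},z_j)$ vanishes at $(1,\bar z)$, and its linear part there is $90(u_j-1)-14(u_{j-1}-1)$. For the $j$th link we therefore have $\omega=o(1)\varepsilon^j$, $\lambda=(1+o(1))\varepsilon^j$, $p=9+o(1)$ and
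\[
|\dot\zeta-(90\xi_j-14\xi_{j-1})|\le o(1)\,\varepsilon^{j/2}(|\xi_{j-1}|+|\nu_j|)\,.
\]
Note that $208\cdot9-5776=-3904$ and
\[
(90\xi_j-14\xi_{j-1})^2-3904\,\xi_{j-1}^2\ge6840\,\xi_j^2-4968\,\xi_{j-1}^2\,.
\]
The errors in \eqref{H} are $o(1)(\xi_{j-1}^2+\xi_j^2+\varepsilon^j|\nu_j|^2)$. So, for small $\varepsilon$, the $j$th link satisfies
\begin{equation}\label{old}
H\ge6800\,\xi_j^2-6000\,\xi_{j-1}^2+\tfrac1{12}\varepsilon^j|\nu_j|^2 .
\end{equation}
The term $1250(u_0^4-4u_0)$ contributes $7500u_0^2\xi_0^2\ge6800\,\xi_0^2$.

{\em Step 3: the whole chain.} Add this contribution to \eqref{new} and \eqref{old}, taken with their weights $\Lambda^j$. Since $6800-6000\Lambda=200$, half the Hessian form of $G_k+\Lambda^k\tau|z_k|^2$ is at least
\begin{equation}\label{sum}
200\sum_{j=0}^{k-1}\Lambda^j\xi_j^2+\frac1{12}\sum_{j=1}^k\Lambda^j\varepsilon^j|\nu_j|^2
\end{equation}
at every point $(y,Z_\tau(u_{k-1}))$ with $y\in\Omega$.

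Consider $V_\tau(y):=G_{k-1}(y)+\Lambda^kW_\tau(u_{k-1})$. Its Hessian form is obtained from the full one by minimizing over $\nu_k$, so it is at least $\Lambda^k|Y|_k^2/6$ on $\Omega$. As $\nabla G_{k-1}(\bar y_{k-1})=0$, we have on $\Omega$
\[
V_\tau(\bar y_{k-1}+Y)-V_\tau(\bar y_{k-1})\ge\Lambda^k\Big(\tfrac1{12}|Y|_k^2-\sqrt\Lambda\,|W_\tau'(1)|\,|Y|_k\Big).
\]
By \eqref{force}, the unique minimizer $y(\tau)$ of $V_\tau$ on $\Omega$ satisfies
\[
|y(\tau)-\bar y_{k-1}|_k\le12\sqrt\Lambda\,|W'_\tau(1)|<K\varepsilon^k .
\]
So $y(\tau)$ is an interior point. It is continuous in $\tau$, equals $\bar y_{k-1}$ at $\tau=0$, and tends to $\bar y_{k-1}$ as $\tau\to\infty$. The path $\gamma_k(\tau):=(y(\tau),Z_\tau(u_{k-1}(\tau)))$ satisfies (i), and (ii) follows from \eqref{sum}.
\end{proof}

\subsection{Passing to a diagonal polynomial}

\begin{theorem}[Shallow End Points]\label{shallow}
There is an absolute constant $C_1$ with the following property. For all integers $N\ge4$ and $n\ge9N+2$, there is a regular diagonal MQP in $n$ variables with
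\[
\kappa(Q)\le\max\{n,\,2^{C_1N^2}\}\qquad\text{and}\qquad D(x^*)\le2\,(10/11)^N .
\]
\end{theorem}
\begin{proof}
Fix $\varepsilon$ so that \eqref{values} and Lemma~\ref{stage} hold. By Lemma~\ref{powers}, $G_N(y)=\sum_i(Ay)_i^4+\phi(y)$, where $A$ is a $(7N+1)\times(2N+1)$ matrix and $\phi$ is a quadratic polynomial with $\phi(0)=0$. For a large integer $M$, let
\begin{align*}
f(y,w)&:=\sum_iw_i^4+M^{-1}\sum_iy_i^4+\phi(y)+M|w-Ay|^2,\\
\Pi(y,w)&:=M^{-4}|w|^2+\sum_{j=0}^NM^{4j}|z_j|^2 .
\end{align*}
We construct a continuous path of nondegenerate local minimizers of $f+s\Pi$, $s\ge0$.

Use the coordinates $y$ and $e:=w-Ay$, and put $\tau_j:=sM^{4j}$. Then
\begin{equation}\label{decomp}
f+s\Pi=\tilde G+M|e|^2+\sum_j\tau_j|z_j|^2+R\,,
\end{equation}
where
\[
\tilde G:=\sum_i(Ay+e)_i^4+\phi(y)\,,\qquad R:=M^{-1}\sum_iy_i^4+sM^{-4}|Ay+e|^2 .
\]
Note that $\tilde G(y,0)=G_N(y)$. Consider $s\le M^2$ and the cube in which all coordinates of $(y,e)$ have absolute value at most $12$. There is a number $L$ with $1\le L\le C^N$, independent of $M$ and $s$, which bounds $|y|$ and the norms of all derivatives of orders $0$ to $3$ of $\tilde G$ and of $MR$ on this cube. Put $\eta:=\varepsilon^N/6$ and $M:=\lceil C_0L^4/\eta^3\rceil$, with $C_0$ a large absolute constant. Then $M\le C^N$.

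{\em Step 1: a reference path.} Choose an increasing homeomorphism $\theta:[M^{-2},M^2]\to[0,\infty]$ with $\theta(\tau)=\tau$ on $[M^{-1},M]$ and $\theta(\tau)\ge\tau$ on $[M,M^2]$. Extend it by zero to $[0,M^{-2}]$. For $s\in[0,M^2]$, pick $k\in\{0,\dots,N\}$ with $\tau_k\in[M^{-2},M^2]$, or $k=N$ if there is no such index. Set
\[
\Gamma(s):=\big(\gamma_k(\theta(\tau_k)),\,0,\dots,0\big),
\]
the zeros standing for $z_{k+1},\dots,z_N$ and $e$. By Lemma~\ref{stage}(i), $\Gamma$ is well defined and continuous, and $\Gamma(0)=(\bar y_N,0)$.

{\em Step 2: a minimizer near the reference path.} Fix $s\in[0,M^2]$. Call the coordinates of $e$ and of $z_j$, $j>k$, {\em stiff}, together with those of $z_k$ if $\tau_k>M$. Call the other coordinates {\em soft}. Split a displacement accordingly as $(X,X')$, with $X$ soft.

The explicit quadratic terms in \eqref{decomp} have coefficients at least $M$ on the stiff coordinates. On the soft coordinates, their coefficients differ by at most $1/M$ from those of $\theta(\tau_k)|z_k|^2$. Apply Lemma~\ref{stage}(ii), passing to the limit if $\theta(\tau_k)=\infty$. At $\Gamma(s)$, the soft part of the gradient of \eqref{decomp} then has norm at most $CL/M$, and the soft block of the Hessian is at least $(\eta-CL/M)I$. The stiff part of the gradient has norm at most $CL$. Here, if $z_k$ is stiff, we use $2\tau_k|z_k|\le|\nabla_{z_k}G_k|\le L$, which follows from $\tau_k\le\theta(\tau_k)$.

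On the ball of radius $\varrho:=\eta/(8L)$ about $\Gamma(s)$, the soft block is thus at least $\frac34\eta I$. The stiff block is at least $(2M-2L)I$, and the mixed block has norm at most $2L$. Since $4L|X||X'|\le\frac\eta4|X|^2+16L^2|X'|^2/\eta$, the Hessian form on the ball is at least
\[
S^2:=\tfrac\eta2|X|^2+M|X'|^2 .
\]
Within the ball, a displacement $(X,X')$ from the centre therefore changes \eqref{decomp} by at least
\begin{equation}\label{increase}
\tfrac12S^2-CLM^{-1/2}S\,.
\end{equation}
On the boundary $S\ge\varrho\sqrt{\eta/2}$, so \eqref{increase} is positive there once $C_0$ is large. Hence the ball contains exactly one critical point $x(s)$. It is interior and has positive definite Hessian. By uniqueness, continuity of $\Gamma$ and the implicit function theorem, $x(s)$ is continuous on $[0,M^2]$.

For $s\ge M^2$, the function $f+s\Pi$ is strongly convex on the whole space, since $\nabla^2\phi$ has norm at most $L$. So the path continues to all $s\ge0$.

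{\em Step 3: the depth.} For large $C_0$, \eqref{increase} is at least $-1$. By \eqref{values},
\[
f(x(0))\ge G_N(\bar y_N)-1\ge-3752\,,\qquad
f_*\le f(-\Gamma(0))\le G_N(-\bar y_N)+\frac LM\le-2496\Lambda^N .
\]
Thus $D(x(0))\le2\Lambda^{-N}$.

{\em Step 4: the coefficients.} Rescale as in Remark~\ref{rem:ops}(a) and multiply by $M^8$. The result is a regular diagonal MQP in $9N+2$ variables, whose coefficients $a_i$ take the integer values $1$ and $M^{8j+9}$, $0\le j\le N$. Their sum is at most $(9N+2)M^{8N+9}\le2^{C_1N^2}$.

As long as there are fewer than $n$ variables and some $a_i\ge2$, split $a_i$ into $1$ and $a_i-1$. This leaves $\kappa(Q)$ unchanged. If all $a_i$ become $1$ before $n$ variables are reached, pad, which gives $\kappa(Q)=n$.
\end{proof}

\begin{corollary}[Worst-Case Depth]\label{law}
For $n\le\kappa\le\infty$, let $\rho(n,\kappa)$ be the infimum of $D(x^*)$ over all regular diagonal MQPs in $n$ variables with $f_*<0$ and $\sum_ia_i/\min_ia_i\le\kappa$. There is an absolute constant $c>0$ such that
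\[
2^{-37-16m}\le\rho(n,\kappa)\le3\cdot2^{-cm},\qquad m:=\min\{n,\sqrt{\log_2\kappa}\}\,.
\]
In particular, as $n\to\infty$, the worst-case depth is $\exp(-\Theta(n))$ for unrestricted $a_i$. It is $\exp(-\Theta(\sqrt{\log n}))$ for $a_1=\dots=a_n$, and also for $a_i\in[1,2]$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{guarantee}. For the upper bound, let $c_1:=\min\{1/10,C_1^{-1/2}\}$, $c:=c_1\log_2\Lambda$ and $N:=\lfloor c_1m\rfloor$. If $N\ge4$, then $9N+2\le n$ and $2^{C_1N^2}\le\kappa$, so Theorem~\ref{shallow} gives $\rho(n,\kappa)\le2\Lambda^{-N}\le3\cdot2^{-cm}$. If $N\le3$, the claimed bound exceeds $1$ and there is nothing to prove.
\end{proof}

\section{Conclusion}\label{sec:con}

We have determined the worst-case depth of the Steklov trajectory method on diagonal MQPs, up to constant factors in the exponent. The end point always achieves a fraction of the available decrease that is independent of $B$ and $d$. This fraction is not independent of the dimension, even when all quartic coefficients are equal and the ODE meets no singular point. One inner product removes the dependence on the dimension and gives the sharp ratio $1/28$.

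The constants in Corollary~\ref{law} have not been optimized, and its bounds are too far apart to be informative at the sizes tested in \cite{BK}. The sharp constants in the two exponents remain to be found. Our results also concern only the value reached, not the work needed to follow the trajectory. It would be interesting to know whether an inexpensive modification of the method can attain the ratio $1/3$ that convex relaxation gives for $d=0$.

\end{document}
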